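\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\bf Random periodic solutions without small gain or hyperbolicity for strongly connected feedback systems with nondegenerate multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

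\noindent{\bf Abstract:}\quad
We consider $T$-periodic feedback systems with a stable cooperative linear part, bounded $C^2$ feedback and nondegenerate diagonal multiplicative noise. We assume that the production rates, taken at one instant and with the produced species absent, form a smooth, nonlinear, strongly connected network fed by basal production. We prove that every such system has a random periodic solution of period $T$. No smallness, monotonicity or condition on Lyapunov exponents is required. If the top exponent is negative or zero, the solution is unique, adapted and pull-back attracting. If it is positive, there is a continuum of solutions of each period $mT$, and none is adapted. The main step removes zero Lyapunov exponents without changing the equation or the law of the noise. The result covers the stochastic Goodwin, Othmer--Tyson and competitive systems with Hill exponent at least two, at every gain.

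\section{Introduction}

A dissipative ordinary differential equation with $T$-periodic coefficients always has a $T$-periodic solution, by the fixed point theorems of Brouwer and Browder. For a deterministic feedback loop, therefore, a small-gain condition is needed only for stability. In the presence of noise the corresponding object is a random periodic solution \cite{ZZ,FZZ}, and existence is itself a problem. One has to select a trajectory for each noise path, measurably and consistently with the time shift. Ochs and Oseledets \cite{OO} showed that topological fixed point theorems fail for random dynamical systems.

Most existence theorems consequently prove attraction at the same time. They use contraction on average \cite{UZ}, a negative top Lyapunov exponent \cite{FGS1}, order preservation \cite{FGS2}, or the small-gain method of \cite{FS,JL}. Dong, Zhang and Zheng \cite{DZZ} carried the last method over to periodic feedback systems with multiplicative noise. They obtained a globally attracting random periodic solution when the feedback is monotone or anti-monotone and its derivative is small.

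Feng, Zhao and Zhou \cite{FZZ} and Feng, Wu and Zhao \cite{FWZ} state existence theorems without smallness, for additive noise and for linear noise commuting with the linear drift, respectively. With nondegenerate diagonal noise, commutation forces the linear drift to be diagonal, which excludes the Goodwin and Othmer--Tyson systems. We do not use these theorems. They rest on Schauder's theorem for an integral operator which, for a stable linear part, involves only the past. Example \ref{chaos} has a diagonal linear part and no adapted solution, so our result is out of reach of any argument that can be carried out within adapted processes. The question of how many random periodic solutions an equation can have is raised in \cite[Remark 2.2]{FZZ}.

To see the difficulty, take three species which repress one another cyclically:
\[
dx_i=(-\alpha_ix_i+h_i(t,x_{i-1}))dt+\sigma_ix_idW^i_t,\qquad i\in\Z/3\Z .
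\]
At small gain, all trajectories driven by the same noise merge, and there is nothing to select. At large gain they may separate. One would then like to cut trajectories into pieces, choose the pieces according to the noise, and join them by shadowing. Shadowing needs nonzero Lyapunov exponents. This condition can rarely be checked for given rate constants, and it fails wherever an exponent passes through zero.

We show that no such condition is needed. Consider, as in \cite{DZZ}, the system
\begin{equation}\label{sde}
dX_t=(AX_t+h(t,X_t))dt+\sum_{k=1}^d\sigma_kX_tdW_t^k,\qquad X_t\in\R^d_+,\quad d\ge2,
\end{equation}
where $\sigma_k={\rm diag}(\sigma_k^1,\dots,\sigma_k^d)$ and $h$ is $T$-periodic in $t$. We assume that $A$ is cooperative and stable, that $h$ is nonnegative and bounded in $C^2$, and that the noise is nondegenerate. We also assume that the production network defined in Section 2 is smooth, nonlinear, strongly connected and fed by basal production. Theorem \ref{main} then says that \eqref{sde} \emph{always has a random periodic solution of period $T$}. It also counts the solutions in terms of the top Lyapunov exponent $\lambda$. If $\lambda\le0$ there is exactly one, and it attracts all pull-back trajectories almost surely, as in \cite{DZZ}. If $\lambda>0$ there is a continuum of each period $mT$, and all of them anticipate the noise. We do not treat degenerate noise or networks that are not strongly connected.

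The central step is Theorem \ref{hyp}: if $\lambda>0$, the same equation has a stationary orbit with no zero exponent. Zero exponents are usually removed by perturbing the system, as in \cite{SW}, which is not allowed here. Instead we take two states compatible with the same past noise. We find two pieces of future noise which have the same effect on these states but stretch tangent vectors differently. We then favor one piece for the first state and the other piece for the second. The two biases cancel in the law of the noise and add up in the exponents. The cancellation is a discrete form of the innovation principle of filtering theory \cite{FKK}.

The other steps adapt known ideas. Our study of nearby trajectories follows Baxendale and Stroock \cite{BS,B91}. The passage from a hyperbolic orbit to a solution uses Katok's closing construction \cite{K} and an entropy argument of Rokhlin--Sinai type \cite{RS}.

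The paper is arranged as follows. Section 2 contains the definitions and assumptions. Section 3 describes the maps that the noise can produce and the behavior of nearby trajectories. Section 4 proves the main results, and Section 5 gives examples.

Convention: $\sigma$-fields are completed, and processes that agree almost surely are identified. The letter $C$ denotes a constant that may change from line to line. In the proofs we rescale time so that $T=1$.

\section{Preliminaries}

Let $(\Omega,\cF,\PP)$ be the two-sided Wiener space, with shift $\theta_t$ and natural filtration $\cF^t$. Let $\varphi(t,s,\omega)$ be the flow of \eqref{sde}. We write $\cO=(0,\infty)^d$ and $\one=(1,\dots,1)$.

\begin{defi}[\cite{FZZ,DZZ}]
A \emph{random periodic solution of period $mT$} is a measurable map $Y:\R\times\Omega\to\R^d_+$ such that, almost surely, for all $s\le t$,
\[
\varphi(t,s,\omega)Y(s,\omega)=Y(t,\omega),\qquad Y(t+mT,\omega)=Y(t,\theta_{mT}\omega).
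\]
It is \emph{adapted} if each $Y(t)$ is $\cF^t$-measurable.
\end{defi}

Let $g_i(x)$ be the value of $h_i(0,x)$ after $x_i$ has been set to zero, and put
\[
H_i(x)=\sum_{j\ne i}a_{ij}x_j+g_i(x).
\]
This is the rate at which species $i$ is produced when it is absent. The following assumptions are in force throughout Sections 2--4.
\begin{itemize}
\item[{\bf(A)}] $a_{ij}\ge0$ for $i\ne j$, and all eigenvalues of $A$ have negative real part.
\item[{\bf(H)}] $h:\R\times\R^d_+\to\R^d_+$ is $T$-periodic in $t$. The map $h$ and its first two derivatives in $x$ are bounded and continuous.
\item[{\bf(N)}] The matrix $(\sigma_k^i)$ is invertible.
\item[{\bf(C)}] The functions $g_i$ are $C^\infty$ on $\cO$ and are not all constant. The graph with an arrow $j\to i$ whenever $\partial_jH_i\not\equiv0$ is strongly connected.
\item[{\bf(B)}] For each $i$, either $h_i(0,0)>0$ or $a_{ij}>0$ for some $j<i$.
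\end{itemize}
By shifting time and relabeling, any instant and any ordering of the species may be used in (C) and (B).

Extend $h$ to $\R\times\R^d$ by higher-order reflection, keeping the bounds in (H). Put $B_t^i=\sum_k\sigma^i_kW^k_t$, and let $F$ be the Stratonovich drift,
\[
F_i(t,x)=(Ax)_i+h_i(t,x)-\tfrac12\textstyle\sum_k(\sigma_k^i)^2x_i .
\]
For a continuous path $w:[0,t]\to\R^d$ with $w(0)=0$, define
\[
\varphi_w(x)=e^{w(t)}y(t),\qquad \dot y=e^{-w(s)}F(s,e^{w(s)}y),\quad y(0)=x,
\]
where $e^w={\rm diag}(e^{w_i})$. Then $\varphi(t,0,\omega)=\varphi_{B|[0,t]}$. Each $\varphi_w$ is a $C^2$ diffeomorphism of $\R^d$ which maps $\R^d_+$ and $\cO$ into themselves. The pair $(\varphi_w(x),D\varphi_w(x))$ is $C^1$ in $(w,x)$.

A path of duration one is called a \emph{letter}, and a concatenation of $\ell$ letters is a \emph{word} of length $\ell$. We identify $\omega$ with the i.i.d.\ letters $w_n=B_{n+\cdot}-B_n$, $n\in\Z$, and write $\theta=\theta_1$ and $\varphi_n=\varphi(n,0,\omega)$. The law of a word of given length is denoted by $P$. By (N), it has full support.

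We need three elementary estimates. By Gronwall's lemma, for a letter $w$,
\begin{equation}\label{L}
\|D\varphi_w(x)\|,\ \|D\varphi_w(x)^{-1}\|,\ \|D^2\varphi_w(x)\|\le e^{L(w)},\qquad L(w)=Ce^{C\|w\|_\infty},
\end{equation}
and $L$ has moments of all orders. The logarithm of the distance between two solutions has bounded It\^o coefficients, so
\begin{equation}\label{mom}
\E\Big(\frac{|\varphi_nx-\varphi_ny|}{|x-y|}\Big)^q\le e^{C(|q|+q^2)n},\qquad q\in\R .
\end{equation}
The same holds for $|D\varphi_n(x)v|$ with $|v|=1$. By (A) there are $c\in\cO$ and $a>0$ with $A^{\top}c\le-ac$. Hence $U(x)=1+c\cdot x$ satisfies, on $\R^d_+$,
\begin{equation}\label{U}
\E U(\varphi_nx)\le e^{-an}U(x)+C_1,\qquad \E U(\varphi_nx)^2\le e^{Cn}U(x)^2 .
\end{equation}

\begin{defi}
A \emph{stationary orbit} is a stationary sequence $(X_n,w_n)_{n\in\Z}$, on any probability space, such that $X_n\in\R^d_+$, the $w_n$ are i.i.d.\ letters of law $P$, and $X_{n+1}=\varphi_{w_n}X_n$. If it is ergodic, its \emph{exponents} are the Lyapunov exponents of the matrices $D\varphi_{w_n}(X_n)$.
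\end{defi}

Here $X_0$ need not be a function of the noise, and it may be correlated with future letters.

\begin{pro}\label{att}
There is an $\cF^0$-measurable nonempty compact set $\cA(\omega)\subset\R^d_+$ with $\varphi_1\cA(\omega)=\cA(\theta\omega)$ which almost surely attracts $\varphi(0,-n,\omega)K$ for every bounded $K\subset\R^d_+$. It contains $X_0$ for every stationary orbit and $Y(0)$ for every random periodic solution.
\end{pro}

\begin{proof}
The flow $\Phi(t,s)$ for $h=0$ has nonnegative entries and mean $e^{A(t-s)}$. Let $\bar h\ge h$ be a constant vector. Almost surely $\Phi(0,-n)\to0$, and $\bar X=\int_{-\infty}^0\Phi(0,s)\bar h\,ds$ is finite. Variation of constants gives
\[
0\le\varphi(0,-n)x\le\Phi(0,-n)x+\int_{-n}^0\Phi(0,s)\bar h\,ds .
\]
So the compact sets $\varphi(0,-n)[0,\bar X(\theta^{-n}\omega)]$ decrease. Their intersection $\cA$ is invariant. Let $x_j$ be bounded and $n_j\to\infty$. For each $m$, the points $\varphi(-m,-n_j)x_j$ approach $[0,\bar X(\theta^{-m}\omega)]$, and therefore $\varphi(0,-n_j)x_j$ approaches $\cA$. By recurrence, $X_{-n}$ and $Y(-n)$ have bounded subsequences, which gives the last assertion.
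\end{proof}

\begin{pro}\label{minor}
Let $\Psi(z,w)$ be a $C^1$ function of a finite-dimensional parameter $z$ and a word $w$, with values in a manifold. Suppose that $\Psi(z_0,\cdot)$ is a submersion at $w^0$. For every neighborhood $N$ of $w^0$ there are $c>0$ and a neighborhood $N'$ of $\Psi(z_0,w^0)$ such that, for all $z$ near $z_0$,
\[
P(w\in N,\ \Psi(z,w)\in\cdot\,)\ge c\,{\rm Leb}|_{N'} .
\]
\end{pro}

\begin{proof}
Choose a grid so fine that the derivative is onto on piecewise linear paths. Under $P$, the linear interpolation of $w$ has a positive continuous density and is independent of the remaining bridges. Fix the bridges near those of $w^0$, apply the inverse function theorem, and integrate.
\end{proof}

\section{Accessibility and asymptotic behavior}

Multiplicative noise can make a species very scarce, so that a short burst of production has a large relative effect. We use this to produce certain maps in arbitrarily short time.

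Put $b_i=1$ if $h_i(0,0)>0$, and otherwise put $b_i=x_j$ with $j<i$ as in (B). Let $\mathcal G_i$ consist of $b_i$ and all functions $H_i(Dx)$, where $D$ is a positive diagonal matrix. These functions are nonnegative and do not depend on $x_i$. Let $\cS$ be the semigroup generated by the dilations $x\mapsto Dx$ and the shears $x\mapsto x+sG(x)e_i$ with $s\ge0$ and $G\in\mathcal G_i$.

\begin{lem}\label{inst}
(i) Each $\psi\in\cS$ is a limit, in $C^2$ on compact subsets of $\R^d_+$, of maps $\varphi_w$ whose durations tend to zero.

(ii) For $x,y\in\cO$ there is a letter $w$ with $\varphi_wx=y$.

(iii) If $K\subset\R^d_+$ is compact and $N\subset\cO$ is open and nonempty, then $\PP(\varphi_1K\subset N)>0$.
\end{lem}

\begin{proof}
(i) The set of such limits is closed under composition and under limits. Short linear paths give the dilations. Let $E$ be $D$ with its $i$th entry replaced by $\delta$. Dilate by $E$, keep the path constant for time $s\delta$, and dilate by $E^{-1}$. The result is the time-$s$ map of $\dot y=\delta E^{-1}F(\delta t,Ey)$. As $\delta\to0$, this field tends locally in $C^2$ to $H_i(Dy)e_i$.

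It remains to obtain $b_i$. If $h_i(0,0)>0$, let $D\to0$. Otherwise $g_i\ge0=g_i(0)$, so $\partial_jH_i(0)\ge a_{ij}>0$. Give $D$ the entry $\delta$ in place $j$ and $\delta^2$ elsewhere. Then $\delta^{-1}H_i(Dx)\to\partial_jH_i(0)x_j$ locally in $C^2$.

(ii) Join $x$ to $y$ by a smooth curve $\gamma$ in $\cO$, and put $\dot w_i=(\dot\gamma_i-F_i(t,\gamma))/\gamma_i$.

(iii) For $i=1,\dots,d$ in turn, replace $x_i$ by $\delta x_i+b_i(x)$. For small $\delta$, this element of $\cS$ maps $K$ as close to $\one$ as we wish. Now use (i), (ii), continuity and the full support of $P$.
\end{proof}

\begin{lem}\label{rank}
(i) For finitely many points $x\in\cO$ there is a word at which each of the maps $w\mapsto(\varphi_wx,D\varphi_w(x))$ is a submersion.

(ii) For $x\ne y$ in $\cO$ there is a word at which $w\mapsto(\varphi_wx,\varphi_wy)$ is a submersion, and which has the following property. For any traceless matrices $N,N'$, some variation of $w$ fixes both end points to first order and changes the two derivatives at the rates $ND\varphi_w(x)$ and $N'D\varphi_w(y)$.
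\end{lem}

\begin{proof}
Let $\cL$ be the Lie algebra of vector fields on $\cO$ generated by the fields $x_i\partial_i$ and $G\partial_i$, $G\in\mathcal G_i$.

\emph{Step 1: reduction to $\cL$.} Fix one or two initial points. Identify a variation $(\dot p,\dot M)$ of $(p,M)=(\varphi_wx,D\varphi_w(x))$ with the $1$-jet $(\dot p,\dot MM^{-1})$ of a vector field at $p$. Let $R(w)$ be the space of jets at the end points obtained by varying $w$. Adding a smooth path $u$ to $w$ adds $\sum_i\dot u_ix_i\partial_i$ to the drift. Hence $R(w)$ is spanned by the jets of the fields $x_i\partial_i$, pushed forward from all intermediate times.

Choose $w$ with $\dim R(w)$ maximal among words of all lengths. Prolonging $w$ cannot raise the dimension. So $R(w)$ contains the jet of the pull-back $\varphi_u^*(x_i\partial_i)$ for every path $u$. By Lemma \ref{inst}, it contains the jet of $\psi^*(x_i\partial_i)$ for every $\psi\in\cS$.

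Let $\mathcal V$ be the space of smooth fields $V$ on $\cO$ such that the jet of $\psi^*V$ lies in $R(w)$ for all $\psi\in\cS$. If $V'$ is a generator of $\cL$, replace $\psi$ by $e^{sV'}\circ\psi$ and differentiate at $s=0+$. This shows that $[V',\mathcal V]\subset\mathcal V$. Moreover, $\mathcal V$ contains $x_i\partial_i$ and $[G\partial_i,x_i\partial_i]=G\partial_i$. Therefore $\cL\subset\mathcal V$, and $R(w)$ contains the jets of all fields in $\cL$.

\emph{Step 2: one point.} By induction on $i$, the fields $b_i\partial_i$ give $\partial_i\in\cL$. Fix $p\in\cO$ and put $\xi=x-p$, so that $\xi_i\partial_i\in\cL$. Let $\cL_r$ be the space of homogeneous polynomial fields of degree $r$ that are Taylor polynomials of order $r$ at $p$ of fields in $\cL$. The bracket with $\sum\xi_i\partial_i$ multiplies a term of degree $r$ by $r-1$. Hence the Taylor term of degree $r$ of any field in $\cL$ lies in $\cL_r$. Also $[\cL_1,\cL_r]\subset\cL_r$.

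Brackets with the fields $\xi_l\partial_l$ separate the monomials of $H_i(Dx)\partial_i$. Since $Dp$ ranges over $\cO$, we get $\xi_j^r\partial_i\in\cL_r$ whenever $\partial_j^rH_i\not\equiv0$. By strong connectivity, $\cL_1$ consists of all linear fields. This proves (i) for one point. For several points, concatenate words that treat them one after another.

\emph{Step 3: two points.} Some $g_i$ is bounded and nonconstant on a coordinate half-line, so it is not a polynomial there. Thus $\xi_j^r\partial_i\in\cL_r$ for $r=2,3$ and some $j\ne i$. By invariance under $\cL_1$, the space $\cL_r$ contains $\alpha(\xi)^rv$ for every vector $v$ and linear form $\alpha$ with $\alpha(v)=0$. Let $V\in\cL$ have this leading term at $p$.

Let $p'\ne p$, put $u=p-p'$, and let $\mathcal E$ denote the bracket with $\sum(x_i-p'_i)\partial_i$. The field $(\mathcal E+1)\mathcal EV$ has zero $1$-jet at $p'$. At $p$, its Taylor polynomial of order $r-2$ is
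\[
r(r-1)\,\alpha(u)^2\,\alpha(\xi)^{r-2}v .
\]
For $r=2$ these terms span $\R^d$. For $r=3$ they span the traceless linear fields. Exchanging $p$ and $p'$ completes the proof of (ii).
\end{proof}

For $x\in\R^d_+$ and $|v|=1$, put $S_n=\log|D\varphi_n(x)v|$, and let $v_n$ be the line spanned by $D\varphi_n(x)v$.

\begin{lem}\label{erg}
The Markov chain $(\varphi_nx,v_n)$ has a unique stationary law $\hat\mu$, and for some $\gamma<1$,
\begin{equation}\label{tv}
\|{\rm Law}(\varphi_nx,v_n)-\hat\mu\|_{TV}\le CU(x)\gamma^n .
\end{equation}
The first marginal $\mu$ of $\hat\mu$ is carried by $\cO$ and charges every ball in $\cO$. There is $\lambda\in\R$ such that $S_n/n\to\lambda$ almost surely for all $(x,v)$. Under $\hat\mu$, the process $S_n-n\lambda$ satisfies the functional central limit theorem with positive variance.
\end{lem}

\begin{proof}
Consider the words that fix $\one$ and at which the map in Lemma \ref{rank}(i), with $x=\one$, is a submersion. By Lemmas \ref{inst}(ii) and \ref{rank}(i), their derivatives at $\one$ form a nonempty open semigroup of matrices. It contains a matrix with distinct eigenvalues whose arguments are rational multiples of $\pi$. Taking a power and perturbing, we find such a word $w^*$ whose derivative has distinct positive eigenvalues. Let $v^*$ be the dominant eigenline. By Proposition \ref{minor}, a neighborhood of $(\one,v^*)$ is a small set.

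From any $x$ we can reach $\one$ in any prescribed number $n\ge2$ of steps. A word near $w^*$ that fixes $\one$ then moves the direction off the span of the other eigenlines. Repeating $w^*$ brings it close to $v^*$. So the small set is reached with positive probability at all large times. A Feller chain with such an open small set is irreducible and aperiodic, and its compact sets are small. Together with \eqref{U}, this yields \eqref{tv} and the law of large numbers from every starting point \cite[Chapters 5, 6, 15--17]{MT}. The assertions about $\mu$ follow from Lemma \ref{inst}(iii) and the invariance of $\cO$.

Put $f(x,v)=\sum_{n\ge0}(\E[S_{n+1}-S_n]-\lambda)$. By \eqref{L} and \eqref{tv}, $|f|\le C(1+\log U)$. Under $\hat\mu$,
\[
S_n-n\lambda+f(\varphi_nx,v_n)-f(x,v)
\]
is a martingale with stationary, ergodic, square integrable increments. This gives the limit theorem. If the variance were zero, then for almost every $(x,v)$ each $S_n$ would be a function of $(\varphi_nx,v_n)$. But for some $n$ the law of $(\varphi_nx,v_n,S_n)$ has an absolutely continuous part, by Lemma \ref{rank}(i) and Proposition \ref{minor}.
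\end{proof}

Thus $\lambda$ is the largest of the Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_d$ of the solution whose initial value has law $\mu$ and is independent of the future noise.

\begin{lem}\label{crit}
If $\lambda\le0$, then $\cA$ is almost surely a single point.
\end{lem}

\begin{proof}
\emph{Step 1: cancellations are rare.} We claim that for every $q$ and all large $R$,
\begin{equation}\label{canc}
\PP\big(\|D\varphi_n(x)\|>e^{\sqrt R}|D\varphi_n(x)v|\big)\le C_qR^{-q}
\end{equation}
whenever $U(x)\le R^{10}$, $|v|=1$ and $n\ge0$.

Apply Proposition \ref{minor} at $w^*$, and let $\ell$ be its length. Whenever the chain starts a block of $\ell$ steps near $\one$, we may realize that block by tossing a coin. On success, the end point and the derivative $G$ of the block are drawn independently and uniformly from two fixed balls. Let $\tau_0$ be the end of the first successful block. By geometric ergodicity, $\PP(\tau_0>m)\le CU(x)\gamma_1^m$ for some $\gamma_1<1$. Hence $\Sigma=\sum_{j<\tau_0}L(w_j)$ exceeds $\sqrt R/4$ with probability at most $C_qR^{-q}$.

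If $n<\tau_0$, then $\|D\varphi_n(x)\|/|D\varphi_n(x)v|\le e^{2\Sigma}$. If $n\ge\tau_0$, write $D\varphi_n(x)=M''GM'$, where $G$ is independent of $(M',M'')$. The same ratio is then at most $Ce^{2\Sigma}/|\langle e,Gu\rangle|$. Here $u=M'v/|M'v|$, and $e$ is a unit vector most expanded by $M''$. Given $(M',M'')$, the probability that $|\langle e,Gu\rangle|\le\delta$ is at most $C\delta$. This proves \eqref{canc}.

\emph{Step 2: from radius $e^{-R}$ to radius $e^{-2R}$.} Let $U(x)\le R^4$. Put $X_n=\varphi_nx$, and let $M_{j,n}$ be the derivative along this trajectory from time $j$ to time $n$. By \eqref{L}, \eqref{U}, \eqref{canc} and the Markov property, with probability tending to one as $R\to\infty$ we have, for all $0\le j\le n\le R^3$,
\[
L(w_j)\le\sqrt R,\qquad U(X_j)\le R^{10},\qquad\|M_{j,n}\|\le e^{\sqrt R+S_n-S_j},
\]
and also $U(X_j)\le R^4$ if $j\ge\sqrt R$.

Let $|y-x|\le e^{-R}$ and $d_n=e^{-S_n}|\varphi_ny-X_n|$. On this event, Taylor's formula and variation of constants give
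\[
d_n\le e^{\sqrt R}\Big(e^{-R}+\sum_{j<n}e^{2\sqrt R+S_j}d_j^2\Big).
\]
For large $R$, induction yields $d_n\le2e^{\sqrt R-R}$ as long as $n\le R^3$ and $S_j\le R/2$ for all $j<n$.

Let $\tau$ be the exit time of $S_n-n\lambda$ from $(-1.1R,\,R/2)$. By \eqref{tv}, the chain can be coupled to the stationary one after $\lceil\sqrt R\rceil$ steps. So the limit theorem of Lemma \ref{erg} holds uniformly in our starting points. The probability of leaving at the lower end tends to $5/16$, and $\tau/R^2$ converges in law to a positive finite variable. Since $S_n\le S_n-n\lambda$, there is $c>0$ such that, for all large $R$, the following holds with probability at least $0.3$:
\begin{itemize}
\item[] $\tau\ge cR^2$ and $U(X_\tau)\le R^4$. The image of the ball $B(x,e^{-R})$ lies in $B(X_n,e^{-R/4})$ at each time $n\le\tau$, and in $B(X_\tau,e^{-2R})$ at time $\tau$.
\end{itemize}

\emph{Step 3.} Iterate Step 2 with $R,2R,4R,\dots$. With probability at least $0.3^j$, the diameter stays at most $2e^{-R/4}$ for $c\,4^{j-1}R^2$ steps. Since $0.3\cdot4>1$, the time until it exceeds this bound has infinite mean.

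Suppose that $\cA$ is not almost surely a point. Then, for some $\delta>0$ and some compact $K$, the event $E=\{{\rm diam}\,\cA>\delta,\ \cA\subset K\}\in\cF^0$ has positive probability. Take $R$ large with $2e^{-R/4}<\delta$. Independently of $E$, with positive probability $\varphi_1K\subset B(\one,e^{-R})$. So the return time to $E$ has infinite mean, contrary to Kac's theorem.
\end{proof}

\begin{lem}\label{drift}
If $\lambda>0$, there are $p\in(0,1]$, $N\ge1$ and $C_2$ such that the function $\cU(x,y)=|x-y|^{-p}U(x)^{1/2}$ satisfies
\[
\E\,\cU(\varphi_\ell x,\varphi_\ell y)\le\tfrac12\cU(x,y)+C_2,\qquad
\big(\E\,\cU(\varphi_\ell x,\varphi_\ell y)^2\big)^{1/2}\le C(\ell)\,\cU(x,y)
\]
for all $x\ne y$ in $\R^d_+$ and all positive multiples $\ell$ of $N$.
\end{lem}

\begin{proof}
Choose $b>0$ with $e^{-2b\lambda}(1+C_1)<1/4$. Let $N\ge b$, $p=b/N$ and $\rho=|\varphi_Nx-\varphi_Ny|/|x-y|$. By the Cauchy--Schwarz inequality,
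\begin{equation}\label{ratio}
\Big(\frac{\E\,\cU(\varphi_Nx,\varphi_Ny)}{\cU(x,y)}\Big)^2\le\E\rho^{-2p}\,\Big(e^{-aN}+\frac{C_1}{U(x)}\Big).
\end{equation}
By \eqref{mom}, $\E\rho^{-4p}$ and $\E e^{-4pS_N}$ are bounded independently of $N$. So there is $M$ such that the right side of \eqref{ratio} is at most $1/4$ when $U(x)>M$ and $N$ is large.

On $\{U\le M\}$, Lemma \ref{erg} and uniform integrability give $\E e^{-2pS_N}\to e^{-2b\lambda}$ uniformly. Fix a large $N$. By linearization, the right side of \eqref{ratio} is then at most $1/4$ also when $U(x)\le M$ and $|x-y|$ is small. For the remaining pairs, both $\cU$ and the right side of \eqref{ratio} are bounded. This proves the first inequality for $\ell=N$, and iteration proves it for multiples of $N$. The second inequality follows from \eqref{mom} and \eqref{U}.
\end{proof}

\section{Main results}

Until Theorem \ref{main} we assume that $\lambda>0$. We first construct a stationary orbit without zero exponents, and then use it to build solutions that are functions of the noise.

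Let $\mathcal Z$ be the product of $\cO$ and the manifold of complete flags $E_1\subset\dots\subset E_d=\R^d$. Words act on $\mathcal Z$ through $\varphi_w$ and its derivative. For $z\in\mathcal Z$, let $\Lambda_i(z,w)$ be the logarithm of the factor by which $D\varphi_w$ stretches $E_i/E_{i-1}$. The vector $\Lambda(z,w)\in\R^d$ is additive under concatenation. Put $\eta=\min\{|\lambda_i|:\lambda_i\ne0\}$ and
\[
\mathcal C=(0,\eta)^{d-1}\times(-\eta,0).
\]

\begin{lem}\label{exch}
Let $K\subset\mathcal Z^2$ be a compact symmetric set of pairs with distinct base points. There are a multiple $\ell$ of $N$ and a compact set $\mathcal C_0\subset\mathcal C$ with the following property. For all small $\varepsilon>0$ there is a measurable family of measures $Q(z,z';d\tilde w,dw)$ on pairs of words of length $\ell$ such that:

(i) $Q(z,z')$ has mass $\varepsilon1_K(z,z')$, and its first marginal $Q_1(z,z')$ is at most $P$;

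(ii) the second marginal of $Q(z,z')$ is $Q_1(z',z)$;

(iii) $Q(z,z')$-almost everywhere, $\varphi_wz=\varphi_{\tilde w}z$ and $\Lambda(z,w)-\Lambda(z,\tilde w)\in\mathcal C_0$.
\end{lem}

\begin{proof}
Fix $(z,z')\in K$, and let $w^0$ be given by Lemma \ref{rank}(ii). Traceless matrices move a flag in all directions, so $w\mapsto(\varphi_wz,\varphi_wz')$ is a submersion at $w^0$.

Let $\beta=(1,\dots,1,1-d)$. In Lemma \ref{rank}(ii), take the matrices ${\rm diag}(\beta)$ and $-{\rm diag}(\beta)$ in bases adapted to the two image flags. The resulting variation is tangent to the fiber of the submersion. It changes $\Lambda(z,\cdot)$ at rate $\beta$ and $\Lambda(z',\cdot)$ at rate $-\beta$. Moving a little along the fiber, we find a second regular point $w^1$, with the same image as $w^0$, such that
\begin{equation}\label{gain}
\Lambda(z,w^1)-\Lambda(z,w^0)\in\mathcal C,\qquad\Lambda(z',w^0)-\Lambda(z',w^1)\in\mathcal C .
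\end{equation}

Both vectors stay in a compact subset of $\mathcal C$ when the pair and the two words vary in small neighborhoods. By Proposition \ref{minor}, for all nearby pairs and all small $\varepsilon$ there are measures $P^0,P^1\le P$ of mass $\varepsilon$, carried by the neighborhoods of $w^0$ and $w^1$, which have the same image in $\mathcal Z^2$. Couple them conditionally independently given this image, and call the coupling $Q^\circ(z,z';dw^0,dw^1)$. It is built from Radon--Nikodym derivatives and disintegrations, so it can be taken measurable in $(z,z')$.

Cover $K$ by finitely many such neighborhoods and make them disjoint. Bring all words to a common length $\ell$ by appending the same independent letters to $w^0$ and $w^1$. Put $Q^\circ=0$ outside $K$, and set
\[
Q(z,z';d\tilde w,dw)=\tfrac12Q^\circ(z,z';d\tilde w,dw)+\tfrac12Q^\circ(z',z;dw,d\tilde w).
\]
Properties (i) and (ii) are immediate. The two relations in \eqref{gain} give (iii) for the two summands.
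\end{proof}

\begin{thm}\label{hyp}
Assume (A), (H), (N), (C), (B) and $\lambda>0$. Then there is an ergodic stationary orbit in $\cO$ with at least one positive exponent and no zero exponent.
\end{thm}

\begin{proof}
\emph{Step 1: constants.} Let $Z_0\in\mathcal Z$ have a fixed flag and a base point $X_0$ that is uniform in a closed ball in $\cO$. Let $\pi_0$ be its law. We regard $\cU$ as a function on $\mathcal Z^2$. Since $p<d$, the number $m_0=(\pi_0\otimes\pi_0)(\cU)$ is finite. Put $M=\max(m_0,4C_2)$.

By \eqref{tv}, the laws of the Markov chain started from $X_0$ form a tight family in $\cO$. Hence there is a set $K$ as in Lemma \ref{exch} which has mass at least $1/2$ under every law on $\mathcal Z^2$ whose base marginals belong to this family and whose $\cU$-integral is at most $M$. Apply the lemma to $K$, with $\varepsilon$ so small that $3\sqrt{2\varepsilon}\,C(\ell)\le1/4$. Define the probability kernel
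\[
\Pi(z,z';d\tilde w,dw)=Q(z,z';d\tilde w,dw)+(P-Q_1(z,z'))(d\tilde w)\,\delta_{\tilde w}(dw).
\]
Its first marginal is $P$. Its second marginal is
\begin{equation}\label{anti}
P+Q_1(z',z)-Q_1(z,z').
\end{equation}

\emph{Step 2: a process driven by two noises.} In this proof one step has length $\ell$. Suppose that $Z_j$ for $j\le n$ and the words $\tilde w_j,w_j$ for $j<n$ have been defined. Let $\pi_n$ be the conditional law of $Z_n$ given $w_0,\dots,w_{n-1}$ only. Given the whole history, draw $(\tilde w_n,w_n)$ from $\int\Pi(Z_n,z';\cdot)\,\pi_n(dz')$, and put
\begin{equation}\label{two}
\begin{gathered}
Z_{n+1}=\varphi_{w_n}Z_n=\varphi_{\tilde w_n}Z_n,\\
J_n=\Lambda(Z_n,w_n)-\Lambda(Z_n,\tilde w_n)\in\{0\}\cup\mathcal C_0 .
\end{gathered}
\end{equation}
The word $\tilde w_n$ has law $P$ and is independent of the history. So $Z_n$ is the ordinary Markov chain.

By \eqref{anti}, the conditional law of $w_n$ given $Z_n=z$ and $w_0,\dots,w_{n-1}$ has a density $q_n(z,w)$ with respect to $P$, and
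\[
|q_n-1|\le1,\qquad\int|q_n(z,w)-1|\,P(dw)\le2\varepsilon,\qquad\int q_n(z,w)\,\pi_n(dz)=1 .
\]
The last identity holds because the correction in \eqref{anti} is antisymmetric in $(z,z')$. It shows that \emph{the $w_n$ are also i.i.d.\ with law $P$}. By Bayes' formula, $\pi_{n+1}$ is the image of $q_n(z,w_n)\pi_n(dz)$ under $\varphi_{w_n}$.

\emph{Step 3: exchanges keep occurring.} Put $m_n=\E(\pi_n\otimes\pi_n)(\cU)$. Then
\[
m_{n+1}=\E\iiint q_n(z,w)q_n(z',w)\,\cU(\varphi_wz,\varphi_wz')\,P(dw)\,\pi_n(dz)\,\pi_n(dz').
\]
The $L^2(P)$ norm of $q_n(z,\cdot)q_n(z',\cdot)-1$ is at most $3\sqrt{2\varepsilon}$. Lemma \ref{drift} therefore gives $m_{n+1}\le\frac34m_n+C_2$, so $m_n\le M$ for all $n$. By the choice of $K$,
\[
\PP(J_n\in\mathcal C_0)=\varepsilon\,\E(\pi_n\otimes\pi_n)(K)\ge\varepsilon/2 .
\]

\emph{Step 4: the stationary limit.} The laws of the shifts of $(Z_n,\tilde w_n,w_n)_{n\ge0}$ are tight. Take a weak limit of their Ces\`aro averages and extend it to $n\in\Z$. The closed relations \eqref{two} and the bound $\PP(J_0\in\mathcal C_0)\ge\varepsilon/2$ persist. Both sequences of words remain i.i.d.\ with law $P$, and $(\tilde w_n)_{n\ge0}$ remains independent of $Z_0$. Hence the base point has law $\mu$, and the derivatives along $(\tilde w_n)$ almost surely have exponents $\ell\lambda_1,\dots,\ell\lambda_d$.

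In almost every ergodic component these exponents are the same. In almost every component the $w_n$ are also still i.i.d.\ with law $P$, because that law is ergodic. Choose such a component with $\PP(J_0\in\mathcal C_0)>0$. In it, $\E J_0\in\mathcal C$.

Both derivative cocycles are triangular with respect to the flags of the $Z_n$. The exponents of an integrable ergodic triangular cocycle are the means of the logarithms of its diagonal entries \cite[Chapter 3]{A}. So $\E\Lambda(Z_0,\tilde w_0)$ is a permutation of $(\ell\lambda_i)$, and the exponents along $(w_n)$ are the coordinates of
\[
\E\Lambda(Z_0,\tilde w_0)+\E J_0 .
\]
Every coordinate of $\E J_0$ is nonzero and has modulus less than $\eta$. Thus the zero exponents become nonzero, and the others keep their signs. Filling in the intermediate integer times and shifting by a uniform element of $\{0,\dots,\ell-1\}$ gives the required orbit.
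\end{proof}

Fix this orbit, and let $k\ge1$ be its number of positive exponents. Write points of $\R^k\times\R^{d-k}$ as $(u,s)$, with norm $\max(|u|,|s|)$ and closed unit ball $\BB$. Let $\chi$ be an invertible affine map with $\chi(\BB)\subset\cO$. It will be chosen in Lemma \ref{pesin}.

A \emph{link} from time $m$ to time $n>m$ is a $C^1$ map $\Gamma=(\Gamma^u,\Gamma^s):\BB\to{\rm int}\,\BB$, with Lipschitz constant at most $1/2$, such that
\[
\varphi(n,m)\,\chi(\Gamma^u(u,s),s)=\chi(u,\Gamma^s(u,s)),\qquad(u,s)\in\BB .
\]
The trajectories in this formula are the \emph{orbits} of the link. The link is \emph{strong} if its Lipschitz constant is at most $1/4$. A \emph{double link} is a pair of links from $m$ to $n$ with no orbit in common. These are Borel conditions on the maps and on the letters $w_m,\dots,w_{n-1}$. By the measurable selection theorem, whenever links or finite chains of links exist we can choose them as measurable functions of these letters, and we always do so.

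Given links $\Gamma_j$ from $n_j$ to $n_{j+1}$, the equations
\begin{equation}\label{chain}
(u_j,s_{j+1})=\Gamma_j(u_{j+1},s_j)
\end{equation}
describe a trajectory through the points $\chi(u_j,s_j)$. Prescribe $s$ at the first time, if there is one, and $u$ at the last time, if there is one. Then \eqref{chain} has a unique solution, by contraction in the supremum norm. In particular, a bi-infinite chain determines one entire trajectory in $\cO$.

\begin{lem}\label{pesin}
For a suitable $\chi$ there is a random set $\cP\subset\Z$, jointly stationary and ergodic with the letters and of density $\varrho>0$, whose consecutive elements are joined by strong links.
\end{lem}

\begin{proof}
By Oseledets' theorem with Lyapunov norms \cite[Sections 3.4 and 4.3]{A}, there is a stationary sequence of matrices $T_n$ with $\log\|T_n^{\pm1}\|=o(|n|)$ such that $T_{n+1}^{-1}D\varphi_{w_n}(X_n)T_n$ is block diagonal. Its first block is uniformly expanding and its second is uniformly contracting.

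Also $L(w_n)=o(|n|)$. So we can choose stationary radii $r_n>0$, with $r_{n+1}/r_n$ uniformly close to one, for which $r_n\|T_{n+1}^{-1}\|\|T_n\|^2e^{L(w_n)}$ is uniformly as small as we wish. In the charts $\chi_n(\xi)=X_n+r_nT_n\xi$, the map $\varphi_{w_n}$ then has the form
\[
(u,s)\mapsto(M_n^uu,M_n^ss)+R_n(u,s),\qquad\|(M_n^u)^{-1}\|,\ \|M_n^s\|\le\kappa<1,
\]
with $\|R_n\|_{C^1(2\BB)}\le(1-\kappa)/16$.

Choose an event of positive probability on which $\chi_0(2\BB)\subset\cO$ and $M^u_{-1},M^u_0$ are bounded by a constant. Shrink it so that $\chi_0$ is very close to a fixed $\chi$. Shrink it again so that its occurrences are at least $n_*$ steps apart, where $n_*\ge2$ and $\kappa^{n_*}\le1/8$. Let $\cP$ be the set of occurrences, and replace $\chi_n$ by $\chi$ for $n\in\cP$. The form above persists, now with $\|R_n\|_{C^1(\BB)}\le(1-\kappa)/8$.

For consecutive $m<n$ in $\cP$, prescribe $(u_n,s_m)\in\BB$ and solve
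\[
u_j=(M_j^u)^{-1}\big(u_{j+1}-R_j^u(u_j,s_j)\big),\qquad s_{j+1}=M_j^ss_j+R_j^s(u_j,s_j)
\]
for $m\le j<n$. This is a contraction of a product of closed unit balls into its interior. If the data change by $\delta$, the solution changes by at most $\delta$. Summing the recursions, $(u_m,s_n)$ changes by at most $(\kappa^{n-m}+1/8)\delta\le\delta/4$. So $(u_n,s_m)\mapsto(u_m,s_n)$ is a strong link.
\end{proof}

The set $\cP$ need not be a function of the noise. To deal with this we join different chains to one another.

Consider a chain of $r$ strong links, and change its initial $s$ by $\delta_s$ and its final $u$ by $\delta_u$. By \eqref{chain}, the output of the $j$th link changes by at most
\begin{equation}\label{decay}
\max\big(4^{-j}|\delta_s|,\ 4^{-(r+1-j)}|\delta_u|\big).
\end{equation}
The same bound holds for the linearized equations.

For a backward infinite chain of strong links, let $a_r(u,s)$ be the final $s$-coordinate obtained from the last $r$ links with data $(u,s)$. By \eqref{decay}, the points on the last $j$ links converge uniformly as $r\to\infty$, and they determine $\partial_ua_r$ up to $O(4^{-j})$. So $a_r$ converges in $C^1$ to a function $a(u)$. We call $\{\chi(u,a(u)):|u|<1\}$ the \emph{unstable disc} of the chain. In the same way, a forward infinite chain gives initial $u$-coordinates $c_r(u,s)\to c(s)$ and a \emph{stable disc} $\{\chi(c(s),s):|s|<1\}$.

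\begin{lem}\label{incl}
Suppose that the flow carries the unstable disc of a backward chain of strong links to a manifold that meets the stable disc of a later forward chain of strong links transversally. Let $y$ be the corresponding point of the unstable disc. Then there is a link from every sufficiently early time of the first chain to every sufficiently late time of the second. Its orbits pass as close to $y$ as we wish at the last time of the first chain.
\end{lem}

\begin{proof}
Let $\psi$ be the flow map between the two chains. Keep $r$ links of the first and $r'$ links of the second, and prescribe the initial value $s$ and the final value $u'$. The two pieces match if
\[
\psi\big(\chi(u,a_r(u,s))\big)=\chi\big(c_{r'}(u',s'),s'\big).
\]
By transversality, the limiting equation has a nondegenerate solution $(u,s')$. For large $r,r'$, the implicit function theorem gives a nearby solution which is $C^1$ in $(u',s)\in\BB$ and whose derivative tends to zero. By \eqref{decay}, the initial $u$-coordinate and the final $s$-coordinate are then Lipschitz in $(u',s)$ with constant $1/4+o(1)$. They define the link.
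\end{proof}

For $n\in\cP$ with $n\ge0$, pull the stable disc of the chain $\cP\cap[n,\infty)$ back to time $0$. These sets increase with $n$. Let $\mathcal W$ be their union.

\begin{lem}\label{dense}
Almost surely, $\mathcal W\cap\cO$ is dense in $\cO$.
\end{lem}

\begin{proof}
Put $\zeta_n=1_{\{n\in\cP\}}$. For every $n\ge0$, the set $\mathcal W$ is a function of $\zeta_{\ge n}$ and $w_{\ge0}$. We show that this makes it independent of $w_{<0}$.

Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information, and fix $r\ge1$. By stationarity and the chain rule,
\begin{align*}
\mathsf I(\zeta_{[n,n+m)};\,&w_{[-r,0)}\mid w_{\ge0})
=\mathsf H(\zeta_{[n,n+m)}\mid w_{\ge0})-\mathsf H(\zeta_{[n+r,n+m+r)}\mid w_{\ge0})\\
&=\mathsf H(\zeta_{[0,r)}\mid\zeta_{[r,r+m)},w_{\ge-n})-\mathsf H(\zeta_{[0,r)}\mid\zeta_{[-m,0)},w_{\ge-n-m}).
\end{align*}
Let $m\to\infty$ and then $n\to\infty$. The limit is
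\[
\mathsf H(\zeta_{[0,r)}\mid\zeta_{\ge r},\omega)-\mathsf H(\zeta_{[0,r)}\mid\zeta_{<0},\omega).
\]
Both terms equal $r\lim_m m^{-1}\mathsf H(\zeta_{[0,m)}\mid\omega)$, so the limit is zero. Hence $\mathcal W$ is conditionally independent of $w_{<0}$ given $w_{\ge0}$. Since the letters are independent, $\mathcal W$ is independent of $w_{<0}$.

The bi-infinite chain $\cP$ defines a stationary orbit. Its position at time $0$ lies in $\mathcal W$, and also in $\cA$ by Proposition \ref{att}. Thus, for an open ball $B\subset\cO$, the independent events $\{\mathcal W\cap B=\emptyset\}$ and $\{\cA\subset B\}$ are almost surely disjoint. The second has positive probability, by Lemma \ref{inst}(iii) and the invariance of $\cA$. So the first is null.
\end{proof}

Write $m\Rightarrow n$ if there is a finite chain from $m$ to $n$ whose last link is double.

\begin{lem}\label{hub}
There is an event $\mathcal H\subset\Omega$ of positive probability such that, almost surely, $m\Rightarrow n$ whenever $m<n$ and $\theta^m\omega,\theta^n\omega\in\mathcal H$.
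\end{lem}

\begin{proof}
\emph{Step 1: sources.} Call a time $i$ a \emph{source} if
\[
\PP(i\in\cP\mid w_{[i,j)})>\varepsilon\qquad\text{for all }j\ge i .
\]
This depends only on $w_{\ge i}$. On $\{i\in\cP\}$, this martingale almost surely has positive terms and a positive limit. So we may fix $\varepsilon>0$ such that, with positive probability, $0$ is a source and belongs to $\cP$. By ergodicity, $\cP$ then contains arbitrarily large sources.

\emph{Step 2: finitely many pasts.} Given $w_{<0}$, draw conditionally independent copies $\cP^0,\dots,\cP^K$ of $\cP\cap(-\infty,0]$. Each has density $\varrho$. Hence at most $1/\varrho$ of them have finite intersection with all the others. By exchangeability, $\cP^0$ does so with probability at most $1/(\varrho(K+1))$. Choose $K$ so that this is less than $\varepsilon$. Then, with positive probability, the data $(w_{<0},\cP^1,\dots,\cP^K)$ satisfy
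\begin{equation}\label{net}
\PP(\cP\cap I\ne\emptyset\mid w_{<0})>1-\varepsilon\quad\text{for every cofinite }I\subset\cP^1\cup\dots\cup\cP^K .
\end{equation}
Here $I$ is treated as a fixed set in the conditional law of $\cP$.

Carry the unstable discs of $\cP^1,\dots,\cP^K$ forward to time $0$, and mark two distinct points on each. By Lemma \ref{rank}(i), there is a nonempty open set of words at which the maps $w\mapsto(\varphi_wx,D\varphi_w(x))$ are submersions for all marked points $x$. Restricting to a smaller set of data of positive probability, we may assume that the length $\ell$ of these words is fixed.

\emph{Step 3: joining them to one future.} Draw an independent copy of $(w_{\ge0},\cP\cap[0,\infty))$ and shift it so that it starts at time $\ell$. Call its chain $\cP^+$ and its stable set $\mathcal W^+$. Fill the interval $[0,\ell]$ with an independent word $w$. The concatenated noise has law $\PP$.

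Fix the past and future data. At a marked point, a small change of $w$ within our open set moves the end point and the derivative freely. By Lemma \ref{dense}, we can thus put the end point on $\mathcal W^+$ and make the image of the disc transversal to $\mathcal W^+$ there. Transversal intersections persist under further small changes of $w$, so we can treat the $2K$ marked points in turn. We obtain a nonempty open set of words for which each disc has two distinct transversal intersections with $\mathcal W^+$. This set has positive probability.

For such words, Lemma \ref{incl} gives times $m_a\in\cP^a$, $1\le a\le K$, and a single source $n\in\cP^+$, with a double link from each $m_a$ to $n$. Thus $m\Rightarrow n$ for all $m$ in a cofinite subset of $\cP^1\cup\dots\cup\cP^K$. By \eqref{net} and Fubini's theorem, the following event, which concerns only the noise, has positive probability:
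\begin{itemize}
\item[] There are a source $n>0$ and a finite set $I\subset(-\infty,0]$ such that $\PP(\cP\cap I\ne\emptyset\mid w_{<0})>1-\varepsilon$ and $m\Rightarrow n$ for all $m\in I$.
\end{itemize}

\emph{Step 4: every early source is joined to $n$.} There are only countably many finite sets $I$. So, by martingale convergence, almost surely on this event
\[
\PP(\cP\cap I\ne\emptyset\mid w_{[i,0)})>1-\varepsilon
\]
for all sufficiently negative $i$. If such an $i<\min I$ is a source, then
\[
\PP(i\in\cP,\ \cP\cap I\ne\emptyset\mid w_{[i,0)})>0 .
\]
The event in this formula implies that there is a chain from $i$ to an element of $I$. The existence of such a chain is determined by $w_{[i,0)}$. Therefore the chain exists, and $i\Rightarrow n$.

By stationarity, for some $R$ the following event has positive probability: $0$ is a source, and $i\Rightarrow0$ for every source $i\le-R$. Let $\mathcal H$ be a subset of it, of positive probability, whose occurrences are at least $R$ steps apart.
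\end{proof}

\begin{thm}\label{main}
Assume (A), (H), (N), (C) and (B). Then \eqref{sde} has a random periodic solution of period $T$ with values in $(0,\infty)^d$. More precisely, let $\lambda$ be the top Lyapunov exponent.

(i) If $\lambda\le0$, there is an adapted random periodic solution $Y$ of period $T$, and for each $m\ge1$ it is the only one of period $mT$. Almost surely, for all $t$,
\[
\lim_{n\to\infty}\varphi(t,-nT,\omega)x=Y(t,\omega),
\]
uniformly for $x$ in bounded subsets of $\R^d_+$.

(ii) If $\lambda>0$, then for each $m\ge1$ there is a continuum of random periodic solutions whose least period among the multiples of $T$ is $mT$. No random periodic solution of any period $mT$ is adapted.
\end{thm}

\begin{proof}
(i) By Lemma \ref{crit}, $\cA(\omega)=\{Y_0(\omega)\}$. Put $Y(t,\omega)=\varphi(t,n,\omega)Y_0(\theta^n\omega)$ for any integer $n\le t$. All assertions follow from Proposition \ref{att}. The law of $Y_0$ is stationary, hence equal to $\mu$, so $Y$ takes values in $\cO$.

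(ii) The times $n$ with $\theta^n\omega\in\mathcal H$ are almost surely unbounded in both directions. By Lemma \ref{hub}, consecutive ones are joined by a chain whose last link is double. Choose this chain as a measurable function of the letters in between.

Fix $m\ge1$ and an event $\mathcal B\subset\mathcal H$ of positive probability. In the double link that ends at time $n$, use the second member if $\theta^n\omega\in\mathcal B$ and $m$ divides $n$, and the first member otherwise. By \eqref{chain}, the resulting bi-infinite chain determines an entire trajectory $Y(\cdot,\omega)$ in $\cO$. It is measurable, since it is the limit of the iterates of a contraction. The construction commutes with $\theta^m$, so $Y$ is a random periodic solution of period $m$.

The two members of a double link have no common orbit, so the choices made can be read off from $Y$. Since $\theta^m$ is ergodic, events $\mathcal B$ of different probabilities give different solutions, and we obtain a continuum of them. If $m$ does not divide $m'$, the choices do not commute with $\theta^{m'}$, so $m'$ is not a period.

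Finally, suppose that some solution $Y$ of period $m$ is adapted. Then $Y(0)$ has law $\mu$. For multiples $n$ of $m$, its conditional law given $w_{[-n,0)}$ is the image of $\mu$ under $\varphi(0,-n)$. By martingale convergence, this image tends to $\delta_{Y(0)}$. Hence $|\varphi_nx-\varphi_ny|\to0$ in measure for $\mu\otimes\mu\otimes\PP$ along these $n$. But $\mu$ is not a point mass, and by Lemma \ref{drift}, $\sup_j\E|\varphi_{jN}x-\varphi_{jN}y|^{-p}<\infty$ whenever $x\ne y$. This is a contradiction.
\end{proof}

\section{Examples}

We first apply Theorem \ref{main} to the three families studied in \cite{DZZ}. We then show that the cases $\lambda>0$ and $\lambda=0$ both occur under our assumptions.

Consider the single loop
\begin{equation}\label{loop}
\begin{cases}
dx_1=(-\alpha_1x_1+f(t,x_d))dt+\sigma_1x_1dW^1_t,\\
dx_i=(x_{i-1}-\alpha_ix_i)dt+\sigma_ix_idW^i_t,\quad2\le i\le d,
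\end{cases}
\end{equation}
with $d\ge2$, $\alpha_i>0$ and real numbers $\sigma_i\ne0$.

\begin{pro}\label{single}
Let $f\ge0$ be $T$-periodic in $t$, with $f$, $\partial_xf$ and $\partial_x^2f$ bounded and continuous. Suppose that $f(0,0)>0$, and that $f(0,\cdot)$ is smooth and nonconstant on $(0,\infty)$. Then \eqref{loop} has a random periodic solution of period $T$, and the alternative of Theorem \ref{main} holds.
\end{pro}

\begin{proof}
The matrix $A$ is triangular with diagonal entries $-\alpha_i$. We have $H_1=f(0,x_d)$ and $H_i=x_{i-1}$ for $i\ge2$, so the graph is a cycle. All five assumptions follow.
\end{proof}

\begin{exa}[Goodwin and Othmer--Tyson systems]
Proposition \ref{single} applies, with $T=2\pi$, to
\[
f(t,x)=\frac{V}{K+\sin t+x^m}\qquad\text{and}\qquad f(t,x)=\frac{k_0(1+x^m)}{K+\sin t+x^m}
\]
for all $m\ge2$, $K>2$ and $V,k_0>0$. In \cite{DZZ}, the quantities $mV/(K-1)$ and $mk_0$, respectively, have to be small.
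\end{exa}

\begin{exa}[Competitive systems]
Let $d\ge2$, $m\ge2$, $\alpha_i,K_i>0$ and $\sigma_i\ne0$. For
\[
dx_i=\Big(-\alpha_ix_i+|\sin t|+\frac1{K_i+x_1^m+\dots+x_d^m}\Big)dt+\sigma_ix_idW_t^i,
\]
the graph is complete and $h_i(0,0)>0$ for all $i$. So Theorem \ref{main} applies with $T=\pi$.
\end{exa}

\begin{exa}[Positive and zero exponents]\label{chaos}
Let $K$ be a positive multiple of $2\pi$, let $\alpha=K^{-1/2}$, and let $0<s\le1$. The system
\[
dx_i=\big(-\alpha x_i+\alpha+sK^{-1}\sin Kx_{3-i}\big)dt+K^{-1}x_idW^i_t,\qquad i=1,2,
\]
satisfies all our assumptions for every $T$. We claim that $\lambda>0$ if $s=1$ and $K$ is large.

Put $y=K(x-\one)$ and $b(y)=(\sin y_2,\sin y_1)$. Then
\[
dy_i=(b_i(y)-\alpha y_i)dt+(1+\alpha^2y_i)dW^i_t .
\]
By It\^o's formula, $c=\alpha y$ has a stationary second moment bounded independently of $K$, and
\begin{equation}\label{fk}
\lambda=\int\langle v,Db(y)v\rangle\,d\hat\mu-\alpha+O(K^{-2}).
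\end{equation}
As $K\to\infty$, the coefficients of the equation for $c$ tend to zero. Hence every weak limit of the stationary laws of $(c,\,y\bmod2\pi,\,v)$ is a mixture of ergodic stationary laws $\nu$ for the projective flows of
\[
dy=(b(y)-c)dt+dW_t
\]
on the torus, with $c$ constant. It suffices to show that each such $\nu$ has positive growth rate $\int\langle v,Db\,v\rangle\,d\nu$.

These flows preserve area. If the growth rate is zero, both exponents vanish. The invariance principle \cite{L,B89} then says that $\nu$ is invariant under almost every map of the projective flow. If the rate is negative, $v$ is the stable Oseledets line, which is determined by $y$ and the future noise. Since $(y,v)$ is independent of that noise, $v$ is a function of $y$ alone, and $\nu$ is again invariant.

In either case, the support theorem shows that $\nu$ is invariant under all translations and under the flow of $b$. So $\nu={\rm Leb}\otimes\nu_0$, and $\nu_0$ is invariant under $e^{tDb(y)}$ at every zero $y$ of $b$. This group is hyperbolic at $(0,0)$ and consists of all rotations at $(\pi,0)$. No probability measure on lines is invariant under both, which proves the claim.

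For large $K$ and $s=1$, the system therefore has a continuum of random periodic solutions of every period, and none is adapted. Now fix such a $K$.The analogue of \eqref{fk} gives $\lambda<0$ for small $s$. By \eqref{U} and the uniqueness of $\hat\mu$, the exponent $\lambda$ is continuous in $s$. Hence $\lambda=0$ for some $s$. At that value the system is not hyperbolic, and Theorem \ref{main}(i) still gives a unique, pull-back attracting solution.
\end{exa}

\end{document}
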